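# WHAT ONE SCALAR OUTPUT DETERMINES ABOUT AN AFFINE RANDOM PARAMETER IN A STOCHASTIC PDE. A SPECTRAL APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a random diffusion coefficient $a=a_0+\sum_{t=1}^M a_tY_t$ on a smooth bounded domain of dimension $d\ge2$, when each realization reveals only the nondegenerate random vector $Y$ and the single number $\int fu\,dx$. The source $f\geq 0$ is fixed, and it may be supported in an arbitrarily small ball. The modes $a_t$ are unknown smooth functions subject to two richness conditions, which hold for all sufficiently long Karhunen–Loève expansions of a smooth nondegenerate stationary covariance. Within this class, we prove that the data determine the coefficient up to a conformal map and a deterministic factor. If the mean is constant and the source is constant or a radial bump, the only ambiguity is a Euclidean symmetry of the experiment. Every such domain also carries one source for which all the modes, including an arbitrary mean, are uniquely determined.

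**Keywords.** Conformal map; Identifiability; Karhunen–Loève expansion; Spectral measure; Stochastic parameter identification.

## 1. Introduction

Throughout, $D\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with $C^\infty$ boundary, and $(\Omega,\mathbb F,\mathbb P)$ is a probability space. For a deterministic source $f$, consider

$$-\nabla\cdot(a(\omega,x)\nabla u(\omega,x))=f(x)\ \text{ in } D,\qquad u(\omega,x)=0\ \text{ on }\partial D, \tag{1.1}$$

with a uniformly positive coefficient

$$a(\omega,x)=a_0(x)+\sum_{t=1}^M a_t(x)Y_t(\omega). \tag{1.2}$$

Jadamba, Khan, Sama, and Yang [1] estimate the modes $a_0,\dots,a_M$ by applying a stochastic gradient method to the energy least-squares functional of [2]. Each sample in their scheme consists of the vector $Y(\omega)$ and the whole field $u(\omega,\cdot)$. Their convergence theory does not address whether the data determine the modes. Moreover, an experiment rarely supplies the whole field. It supplies a few numbers per specimen.

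This work asks how much of the field is needed. We keep only

$$\mathscr R(\omega)=\int_D f(x)u(\omega,x)\,dx=\int_D a(\omega,x)|\nabla u(\omega,x)|^2dx. \tag{1.3}$$

This number is the compliance of the specimen. If $f$ is concentrated in a small ball, it is the averaged head at a pumping well. For a deterministic coefficient, (1.3) is one equation for an unknown function. For the random coefficient (1.2), we show that it carries nearly complete information.

Our hypotheses are that the support of the law of $Y$ has an interior point, that $f\ge0$ is distributed or localized in the sense of $(A_1)$ below, and that the modes are smooth and satisfy the richness conditions $(A_2)$ and $(A_3)$. Theorem 3.1 states that two such models with the same output satisfy

$$\tilde a(\omega,\Phi(x))=c(x)\,a(\omega,x),$$

where $\Phi$ is a conformal diffeomorphism and $c$ is a deterministic function, given explicitly wherever $f>0$. Neither the domain nor the source needs to be known. Corollaries 3.1 and 3.2 give conditions that remove $\Phi$ and $c$. In particular, among rich fields with constant mean, one radial well of any size determines the random coefficient on all of $D$, up to the symmetries of $D$ about the well. The random fluctuations may be arbitrarily small, and the modes are not assumed to be analytic or to lie in a finite-dimensional family.

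For deterministic coefficients and full interior data, identifiability and stability were studied by Bonito, Cohen, DeVore, Petrova, and Welper [3]. The identification of random fields from limited data, and the need for additional information in that problem, are discussed in [4, 5]; see also [6] for microstructure statistics. Cârstea [7] examines what the law and the moments of the Dirichlet-to-Neumann map, and the averaged Green operator, reveal about a random coefficient. Those data involve infinitely many excitations. Alberti, Sanna, and Santacesaria [8] obtain uniqueness from one random experiment and finitely many scalar measurements, for finite-dimensional classes of unknowns. We know of no earlier theorem that recovers unknown modes in an infinite-dimensional class from finitely many scalar outputs per realization.

Several ingredients come from elsewhere. Analytic dependence on affine parameters is standard, see [9]. The Stieltjes representation that we use goes back to Bergman [10] and Golden and Papanicolaou [11]. Cherkaev [12] showed that effective data determine the spectral measure of a composite, and hence its geometry up to the equivalence of having the same measure. Lemma 2.3 is a special case of Kondrat'ev's theory [13]. The new step is to continue the output analytically to coefficients that vanish at exactly one point, and to read the geometry at that point from the edge of the spectral measure.

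Section 2 develops this spectral analysis in a deterministic setting. Section 3 proves the identification theorem and derives its consequences, including consistency from noisy samples. Section 4 verifies the hypotheses for Karhunen–Loève expansions and shows that they cannot be dropped. Section 5 records what remains open.

## 2. Spectral Measures of a Degenerating Coefficient

Fix $a_0,b\in C^\infty(\overline D)$ with $a_0>0$, and put $q=b/a_0$. We impose the following condition on the source.

**$(A_1)$:** The function $f\in C^\infty(\overline D)$ is nonnegative. It is either *distributed*, meaning that $\operatorname{supp}f=\overline D$ and $f>0$ on $\partial D$, or *localized*, meaning that $0\neq f\in C_c^\infty(D)$ and $D\setminus\operatorname{supp}f$ is connected.

Equip $V=H_0^1(D)$ with the inner product $\langle u,v\rangle=\int_Da_0\nabla u\cdot\nabla v\,dx$. Define a bounded self-adjoint operator $T$ and a vector $h\in V$ by

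$$\langle Tu,v\rangle=\int_Db\,\nabla u\cdot\nabla v\,dx,\qquad \langle h,v\rangle=\int_Dfv\,dx.$$

Let $E$ be the spectral resolution of $T$, and let $\nu=\|E(\cdot)h\|^2$. This measure is supported in $[\min q,\max q]$. For $\varepsilon>-\min q$, the solution of (1.1) with coefficient $b+\varepsilon a_0$ is $(T+\varepsilon)^{-1}h$, and its output is

$$\langle h,(T+\varepsilon)^{-1}h\rangle=\int\frac{d\nu(s)}{s+\varepsilon}. \tag{2.1}$$

We use standard interior and boundary elliptic estimates [14]. We also use unique continuation [15]: a solution of $\nabla\cdot(k\nabla v)=0$ on a connected open set, with $k$ smooth and positive, is constant if it is constant on a nonempty open subset.

**Lemma 2.1.** *Let $f$ be localized, let $p\in\overline D\setminus\operatorname{supp}f$, and let $k$ be smooth and positive on $D\setminus\{p\}$. A solution of $-\nabla\cdot(k\nabla v)=f$ in $D\setminus\{p\}$ cannot be constant on a nonempty open subset of $D\setminus(\operatorname{supp}f\cup\{p\})$.*

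*Proof.* The latter set is connected, so $v$ would be constant on it. Testing with a function in $C_c^\infty(D\setminus\{p\})$ that equals $1$ near $\operatorname{supp}f$ would give $\int f\,dx=0$. □

### 2.1. The edge of the spectrum

**Theorem 2.1.** *Assume $(A_1)$. If $q$ attains its minimum over $\overline D$ at exactly one point $p$, then $\min\operatorname{supp}\nu=q(p)$.*

*Proof.* Subtracting a multiple of $a_0$ from $b$, we may take $q(p)=0$. Suppose that $\operatorname{supp}\nu\subset[2\delta,\infty)$ for some $\delta>0$. Then $u_z=\int(s-z)^{-1}dE(s)h$ is holomorphic on $\mathbb C\setminus[2\delta,\infty)$, with values in the complexification of $V$, and

$$-\nabla\cdot\big(a_0(q-z)\nabla u_z\big)=f. \tag{2.2}$$

Suppose first that $p\in\partial D$ and that $f$ is distributed. For $|z|=\delta$, the function $k_z=a_0(q-z)$ is bounded away from zero near $p$, and there

$$\Delta u_z=-(f+\nabla k_z\cdot\nabla u_z)/k_z.$$

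Boundary regularity for the Laplacian bounds $u_z$ in $C^3$ near $p$, uniformly on this circle. By Cauchy's formula, $u_0$ is $C^2$ up to the boundary near $p$. The maximum principle gives $u_z\ge0$ for $z<0$, so $u_0\ge0$. Both $b$ and $u_0$ attain their minima at $p$, so their gradients there are nonnegative multiples of the inner normal. Hence (2.2) gives $f(p)=-\nabla b(p)\cdot\nabla u_0(p)\le0$, a contradiction.

In the remaining cases, take $z>0$ small and set $G_z=\{x\in D:q(x)<z\}$. These sets shrink to $p$ as $z\to0$. Let $\chi$ be smooth, zero on $(-\infty,0]$, and one on $[1,\infty)$. Put $\chi_\eta=\chi((z-q)/\eta)$. The field $(q-z)\nabla\chi_\eta$ is uniformly bounded and tends to zero pointwise as $\eta\to0$. Testing (2.2) with $\varphi\chi_\eta$ therefore gives

$$\int_{G_z}a_0(q-z)\nabla u_z\cdot\nabla\varphi\,dx=\int_{G_z}f\varphi\,dx \tag{2.3}$$

for $\varphi\in V$, and also for $\varphi=1$ if $p\in D$. If $p\in D$, the choice $\varphi=1$ shows that $f=0$ near $p$. Thus, in all remaining cases, $f$ is localized and vanishes near $p$.

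Now take $\varphi=u_z$ in (2.3). Since $q-z<0$ on $G_z$, we obtain $\nabla u_z=0$ on $G_z$ for all small $z>0$. For a fixed small $z_0$, it follows that $\nabla u_z=0$ on $G_{z_0}$ for $z_0<z<2z_0$. By holomorphy, this also holds for $z=-1$, which contradicts Lemma 2.1. □

### 2.2. Pinches and their exponents

We say that $b$ *pinches at* $p\in D$ if $b(p)=0$, $b>0$ on $\overline D\setminus\{p\}$, and $H=\nabla^2b(p)$ belongs to the cone $\mathcal P$ of positive definite symmetric matrices.

For $H\in\mathcal P$, put $Q(x)=\frac12x\cdot Hx$. On the unit sphere $\mathbb S$, the operator

$$\mathcal A\phi=-Q^{-1}\nabla_{\mathbb S}\cdot(Q\nabla_{\mathbb S}\phi)$$

is self-adjoint in $L^2(\mathbb S,Q\,d\theta)$. Let $0=\lambda_0<\lambda_1\le\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\phi_j$. Define $\gamma_j=\gamma_j(H)\ge0$ by

$$\gamma_j(\gamma_j+d)=\lambda_j.$$

With $x=r\theta$ and $t=\log r$, we have

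$$\mathcal L_H:=-\nabla\cdot(Q\nabla)=-Q(\theta)\big(\partial_t^2+d\,\partial_t-\mathcal A\big), \tag{2.4}$$

so $\mathcal L_H(r^{\gamma_j}\phi_j)=0$. Each $\gamma_j$ is continuous on $\mathcal P$ by the min-max principle. It is unchanged by positive scaling and by orthogonal conjugation of $H$.

The next lemma shows that any one of these exponents detects the conformal structure.

**Lemma 2.2.** *Let $j,k\ge1$, and let $U\subset\mathcal P$ be nonempty and open.*

*(a) The function $\gamma_j$ is not constant on $U$.*

*(b) If $B$ is an invertible matrix and $\gamma_j(H)-\gamma_k(B^THB)$ is constant on $U$, then $B$ is a multiple of an orthogonal matrix.*

*Proof.* (a) Suppose that $\gamma_j=\gamma>0$ on $U$, and put $\lambda=\gamma(\gamma+d)$. Along a segment in $\mathcal P$ starting in $U$, the operators

$$-\nabla_{\mathbb S}\cdot(Q\nabla_{\mathbb S})-\lambda Q:H^2(\mathbb S)\to L^2(\mathbb S)$$

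form an analytic Fredholm family of index zero. They are noninvertible on a subinterval, and hence on the whole segment by the analytic Fredholm theorem. So $\lambda$ is an eigenvalue for every $H\in\mathcal P$.

For $H=I$, this gives $\lambda=l(l+d-2)$ with an integer $l\ge1$. Since

$$(l-1)(l-1+d)<l(l+d-2)<l(l+d),$$

we have $l-1<\gamma<l$. Thus $\gamma\notin\mathbb Z$.

Next take $Q=x_1^2+\eta|x|^2$, and choose eigenfunctions $\phi_\eta$ with

$$\int_{\mathbb S}(\theta_1^2+\eta)\phi_\eta^2=1,\qquad \int_{\mathbb S}(\theta_1^2+\eta)|\nabla_{\mathbb S}\phi_\eta|^2=\lambda.$$

The divergence theorem applied to $\phi_\eta^2\theta_1\nabla_{\mathbb S}\theta_1$ gives

$$\int_{\mathbb S}\phi_\eta^2=d\int_{\mathbb S}\theta_1^2\phi_\eta^2-2\int_{\mathbb S}\phi_\eta\,\theta_1\nabla_{\mathbb S}\theta_1\cdot\nabla_{\mathbb S}\phi_\eta.$$

Hence, as $\eta\to0$, $\phi_\eta$ is bounded in $L^2$ and $\theta_1\phi_\eta$ is bounded in $H^1$. Along a subsequence, $\phi_\eta\rightharpoonup\phi$ in $L^2$, while $\theta_1\phi_\eta\to\theta_1\phi$ weakly in $H^1$ and strongly in $L^2$. In particular, $\int\theta_1^2\phi^2=1$.

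The function $v=r^\gamma\phi$ solves $\nabla\cdot(x_1^2\nabla v)=0$ for $x_1\ne0$. Equivalently, $w=x_1v$ is harmonic there. Moreover, $w\in H^1_{\rm loc}(\mathbb R^d\setminus\{0\})$ and $w/x_1$ is locally square integrable, so the trace of $w$ on $\{x_1=0\}$ vanishes. Odd reflection from a half-space on which $w\not\equiv0$ produces a nonzero harmonic function on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $\gamma+1$. Such a degree is an integer, a contradiction.

(b) For a $d\times d$ matrix $Z$, consider the vector field $H\mapsto Z^TH+HZ$, whose flow is $H\mapsto e^{\tau Z^T}He^{\tau Z}$. The matrices whose vector fields annihilate the distribution $\gamma_j|_U$ form a Lie subalgebra $\mathfrak g$ of $\mathfrak{gl}(d)$. The invariances of $\gamma_j$ show that $\mathfrak g$ contains $I$ and $\mathfrak{so}(d)$. Those of $\gamma_k$ show that it contains $B\,\mathfrak{so}(d)B^{-1}$.

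The traceless symmetric matrices form an irreducible real representation of $\mathfrak{so}(d)$. Hence $\mathfrak g$ is either $\mathbb RI\oplus\mathfrak{so}(d)$ or $\mathfrak{gl}(d)$. In the second case $\gamma_j$ is locally constant on $U$, contrary to (a). So the traceless matrix $BZB^{-1}$ is skew for every skew $Z$. This says that the symmetric matrix $B^TB$ commutes with $\mathfrak{so}(d)$, and it is therefore scalar. □

### 2.3. Local expansions

For the rest of this section, $b$ pinches at $p=0$. Write $\mathcal L=-\nabla\cdot(b\nabla)$ and $\mathcal L_0=-\nabla\cdot(a_0\nabla)$. We use the following terminology.

- We write $v=O_\beta$ if $v$ is smooth in a punctured neighborhood of $0$ and satisfies $|\nabla^kv|\le C_kr^{\beta-k}$ there for all $k\ge0$.
- A *term of degree* $\beta$ is a finite sum $r^\beta\sum_k(\log r)^k\varphi_k(\theta)$ with smooth $\varphi_k$.
- A function $v$ *has order at least* $\beta$ if $v=\text{const}+O_{\beta'}$ for every $\beta'<\beta$.
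- A function $v$ *has degree* $\beta\ne0$ if $v=\text{const}+W+O_{\beta'}$, where $\beta'>\beta$ and the *leading term* $W$ is a nonzero term of degree $\beta$.

A function of degree $\beta$ has order at least $\beta$. Since $b-Q=O_3$, the operator $\mathcal L-\mathcal L_H$ maps $O_\alpha$ into $O_{\alpha+1}$. A nonzero term of noninteger degree is never harmonic, because the coefficient of its highest power of $\log r$ would be a homogeneous harmonic function of that degree.

**Lemma 2.3.** *Let $v$ be square integrable near $0$, and let $\beta>-d/2$. The equations below are understood in a punctured neighborhood of $0$.*

*(a) If $\mathcal Lv=O_\beta$, then either $v$ has order at least $\beta$, or $v$ has degree $\gamma_j<\beta$ for some $j\ge1$, with a leading term annihilated by $\mathcal L_H$.*

*(b) If $\mathcal Lv=G+O_{\beta'}$, where $G$ is a nonzero term of degree $\beta\ne0$ and $\beta'>\beta$, then $v$ has degree $\beta$, or degree $\gamma_j<\beta$ for some $j\ge1$.*

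*Proof.* We begin with the model operator. Suppose that $w=O_\alpha$ and $\mathcal L_Hw=O_\mu$, where $-d<\alpha<\mu$. We claim that

$$w=\sum_{\gamma_j<\mu}c_jr^{\gamma_j}\phi_j+O_{\mu'}\qquad\text{for every }\mu'<\mu. \tag{2.5}$$

We may assume that $\mu'>\alpha$ and that $[\mu',\mu)$ contains no $\gamma_j$. After multiplication by a cutoff, $w$ is defined on the cylinder $\mathbb R_t\times\mathbb S$ and vanishes for large $t$. The numbers

$$(\mu'+i\xi-\gamma_j)(\mu'+i\xi+d+\gamma_j),\qquad \xi\in\mathbb R,\ j\ge0,$$

are bounded away from zero. By (2.4) and the Fourier transform in $t$, there is $w_1$ with $\mathcal L_Hw_1=\mathcal L_Hw$ and $e^{-\mu't}w_1\in L^2(\mathbb R\times\mathbb S)$. Interior estimates give $w_1=O_{\mu'}$.

The $\phi_j$-coefficient of $w-w_1$ equals $c_je^{\gamma_jt}+c_j'e^{-(d+\gamma_j)t}$. Its behavior as $t\to-\infty$ forces $c_j'=0$. Its behavior as $t\to+\infty$ forces $c_j=0$ when $\gamma_j>\mu'$. This proves (2.5).

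(a) Interior estimates on rescaled dyadic annuli give $v=O_{-d/2}$. Suppose that $v-\text{const}=O_\alpha$ with $-d/2\le\alpha<\beta$. Then $\mathcal L_Hv=O_\mu$ with $\mu=\min(\beta,\alpha+1)$, so (2.5) applies. If some $c_j$ with $j\ge1$ is nonzero, the second alternative holds. Otherwise, since $r^{\gamma_0}\phi_0$ is constant, we may replace $\alpha$ by any number below $\mu$. Iteration proves (a).

(b) There is a term $W_1$ of degree $\beta$ with $\mathcal L_HW_1=G$. Indeed, by (2.4), it suffices that

$$\partial_t^2+(2\beta+d)\partial_t+\beta(\beta+d)-\mathcal A$$

be surjective on polynomials in $t$ with coefficients in $C^\infty(\mathbb S)$. On the kernel of $\beta(\beta+d)-\mathcal A$, this is elementary. On its orthogonal complement, it follows from a finite Neumann series.

Now $\mathcal L(v-W_1)=O_{\beta''}$ for some $\beta''>\beta$, and we apply (a) to $v-W_1$. The conclusion is immediate unless $v-W_1$ has degree $\gamma_j=\beta$, with leading term $W$. In that case $\mathcal L_H(W_1+W)=G\ne0$, so $v$ has degree $\beta$. □

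### 2.4. Function spaces

The operator $T$ is nonnegative and injective. For $\sigma\in\mathbb R$, let $V^\sigma$ be the completion of $\bigcup_nE([1/n,\infty))V$ in the norm $\|v\|_\sigma=\|T^{-\sigma/2}v\|$. These spaces decrease as $\sigma$ increases, $V^0=V$, and $T$ maps $V^\sigma$ isometrically onto $V^{\sigma+2}$. Put

$$\sigma(v)=\sup\{\sigma:v\in V^\sigma\}.$$

Then $\sigma(Tv)=\sigma(v)+2$. The number $\sigma(h)=\sup\{\sigma:\int s^{-\sigma}d\nu<\infty\}$ depends only on $\nu$.

We have $\|v\|_{-1}^2=\int b|\nabla v|^2dx$ and $b\asymp|x|^2$. Hardy's inequality $\|v\|_{L^2}\le\frac2d\||x|\nabla v\|_{L^2}$ therefore identifies $V^{-1}$ with a subspace of $L^2(D)\cap H^1_{\rm loc}(D\setminus\{0\})$. By density,

$$\mathcal Lv=\mathcal L_0Tv\quad\text{in }D\setminus\{0\},\qquad v\in V^{-1}. \tag{2.6}$$

By duality, the vector representing $v\mapsto\int gv\,dx$ lies in $V^1$ for every $g\in L^2(D)$.

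**Lemma 2.4.** *Let $v\in V^{-1}$ and $-1\le\sigma\le1$.*

*(a) If $v$ has order at least $\beta$ and $\sigma<\beta-1+d/2$, then $v\in V^\sigma$.*

*(b) If $v$ has degree $\beta\notin\mathbb Z$ and $v\in V^\sigma$, then $\sigma\le\beta-1+d/2$.*

*Proof.* If $\varphi\in V$ and $\nabla\varphi$ is supported where $|x|\asymp r$, then

$$\|\varphi\|_\sigma\le Cr^{-\sigma}\|\varphi\|,\qquad |\sigma|\le1. \tag{2.7}$$

For $\sigma=-1$ this is immediate. For $\sigma=1$ it follows from $|\langle\varphi,w\rangle|\le Cr^{-1}\|\varphi\|\|w\|_{-1}$. Hölder's inequality for the spectral measure of $\varphi$ gives the other values.

(a) Choose $\beta'<\beta$ with $\sigma<\beta'-1+d/2$, and a constant $c$ with $v-c=O_{\beta'}$. Let $\chi$ be a cutoff with small support that equals $1$ near $0$, and let $\chi_k=\chi(2^k\cdot)-\chi(2^{k+1}\cdot)$. In $L^2(D)$,

$$v=\big[(1-\chi)v+c\chi\big]+\sum_{k\ge0}\chi_k(v-c).$$

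The bracket lies in $V$ and its gradient vanishes near $0$, so it lies in $V^1$. By (2.7), the $k$th summand has $V^\sigma$-norm at most $C2^{-k(\beta'-1+d/2-\sigma)}$. Hence the series converges in $V^\sigma$.

(b) The leading term $W$ is not harmonic. Choose $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $\int\nabla W\cdot\nabla\varphi\,dx\ne0$, and put $\varphi_r=\varphi(\cdot/r)$. As $r\to0$,

$$\int_Da_0\nabla v\cdot\nabla\varphi_r\,dx=r^{\beta+d-2}\big(P(\log r)+o(1)\big),$$

where $P$ is a polynomial with $P(0)\ne0$. By (2.7), the left side is bounded in absolute value by $\|v\|_\sigma\|\varphi_r\|_{-\sigma}\le Cr^{\sigma-1+d/2}$. Comparing exponents proves (b). □

### 2.5. The spectral measure near its edge

We can now describe what $\nu$ reveals about a pinch. Part (a) below will be used inside the source, and part (b) outside it.

**Theorem 2.2.** *Assume $(A_1)$, and let $b$ pinch at $p$ with Hessian $H$.*

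*(a) With $C_d=2^{1+d/2}|\{|x|<1\}|/(d+2)$,*

$$\lim_{s\downarrow0}\frac{\nu([0,s])}{s^{1+d/2}}=C_d\,\frac{f(p)^2a_0(p)^{d/2}}{\operatorname{tr}H\,\sqrt{\det H}}. \tag{2.8}$$

*(b) If $p\notin\operatorname{supp}f$ and $2\gamma_j(H)\notin\mathbb Z$ for all $j\ge1$, then $\sigma(h)$ is finite, and*

$$\sigma(h)\in\gamma_j(H)+\frac d2+\mathbb Z\qquad\text{for some }j\ge1.$$

*Proof.* (a) We split off a part of $h$ whose spectral measure is explicit. Let $\kappa=f(0)/\operatorname{tr}H$. Choose $\psi\in C_c^\infty((-\infty,\min_{\partial D}q))$ with $\psi'=-\kappa$ near $0$, and put $h_1=\psi(q)\in V$. The definition of $T$ gives

$$T^kh_1=\psi_k(q),\qquad \psi_k(s)=-\int_s^\infty\tau^k\psi'(\tau)\,d\tau.$$

Comparing moments, we find that the spectral measure of $h_1$ is the image of $a_0\psi'(q)^2|\nabla q|^2dx$ under $q$. For small $s$, therefore,

$$\|E([0,s])h_1\|^2=\kappa^2\int_{\{q\le s\}}a_0|\nabla q|^2dx.$$

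The Hessian of $q$ at $0$ is $N=H/a_0(0)$. The substitution $x=\sqrt s\,N^{-1/2}\xi$ shows that the last expression, divided by $s^{1+d/2}$, tends to

$$C_d\,\kappa^2a_0(0)\frac{\operatorname{tr}N}{\sqrt{\det N}}.$$

This is the right side of (2.8).

Let $h_2=h-h_1$. Since $\|E([0,s])h_2\|^2\le s^\sigma\|h_2\|_\sigma^2$ for $\sigma>0$, it remains to prove that $\sigma(h_2)>1+d/2$. The vector $h_2$ represents the smooth function $g=f-\mathcal L_0h_1$, and

$$g(0)=f(0)-\kappa\operatorname{tr}H=0.$$

Thus $v_1=T^{-1}h_2\in V^{-1}$ satisfies $\mathcal Lv_1=O_1$. By Lemma 2.3(a), it has order at least $\beta=\min(\gamma_1,1/4)>0$.

Put $v_k=T^{-k}h_2$ and $\beta_k=\beta-2(k-1)$. Suppose that $v_k\in V^{-1}$ has order at least $\beta_k>-d/2$. If $\beta_k-1+d/2>1$, Lemma 2.4(a) gives $v_k\in V^1$, so $v_{k+1}\in V^{-1}$. By (2.6), $\mathcal Lv_{k+1}=O_{\beta'}$ for every $\beta'<\beta_{k+1}$. Since $-d/2<\beta_{k+1}<0$, Lemma 2.3(a) shows that $v_{k+1}$ has order at least $\beta_{k+1}$.

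The numbers $\beta_k-1+d/2$ are not integers, so we reach a $k$ for which $\beta_k-1+d/2\in(-1,1)$. Lemma 2.4(a) then yields

$$\sigma(h_2)\ge2k+\beta_k-1+\frac d2=1+\frac d2+\beta.$$

(b) Now let $v_k=T^{-k}h$. Then $v_1\in V^{-1}$ and $\mathcal Lv_1=f$, which vanishes near $0$. We claim that $v_1$ has degree $\gamma_j$ for some $j\ge1$.

Otherwise, Lemma 2.3(a) gives a constant $c$ with $v_1-c=O_\beta$ for every $\beta$. The function $w=\sqrt b\,(v_1-c)$ has the same decay. Near $0$ it satisfies $\Delta w=(\Delta\sqrt b/\sqrt b)\,w$, so $|r^2\Delta w|\le C|w|$. We use the usual Carleman argument for such inequalities, compare [16]. For $\tau\in\frac12+\mathbb N$, integers $l\geq 0$, and real $\xi$,

$$|(\tau+i\xi-l)(\tau+i\xi+l+d-2)|\ge\tau/2.$$

For a radial cutoff $\chi$ with small support that equals $1$ on a ball about $0$, expansion in spherical harmonics and the Fourier transform give

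$$\frac\tau2\|e^{-\tau t}\chi w\|_{L^2(\mathbb R\times\mathbb S)}\le\|e^{-\tau t}r^2\Delta(\chi w)\|_{L^2(\mathbb R\times\mathbb S)}.$$

For large $\tau$, the contribution of $\chi r^2\Delta w$ is absorbed on the left. Letting $\tau\to\infty$ shows that $w=0$ on that ball. This contradicts Lemma 2.1 and proves the claim.

Suppose inductively that $v_k\in V^{-1}$ has degree $\beta_k\in\{\gamma_j:j\ge1\}+2\mathbb Z$, with leading term $W_k$. The number $\sigma_k=\beta_k-1+d/2$ is not an integer, and Lemma 2.4(b) gives $\sigma_k>-1$.

If $\sigma_k>1$, then $v_{k+1}\in V^{-1}$ by Lemma 2.4(a), and (2.6) gives

$$\mathcal Lv_{k+1}=-a_0(0)\Delta W_k+O_{\beta'}\qquad\text{for some }\beta'>\beta_k-2.$$

Here $\Delta W_k$ is a nonzero term of degree $\beta_k-2>-d/2$. By Lemma 2.3(b), the induction hypothesis holds for $k+1$, with $\beta_{k+1}\le\beta_k-2$.

After finitely many steps we have $-1<\sigma_k<1$. The two parts of Lemma 2.4 then give $\sigma(v_k)=\sigma_k$, and so $\sigma(h)=\sigma_k+2k$. □

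## 3. Identifying a Random Parameter from One Scalar Output

### 3.1. The main theorem

Let $Y=(Y_1,\dots,Y_M)$ be bounded and centered, and assume that the support $\Gamma$ of its law has nonempty interior. A *model* is a triple $(D,f,A)$, where $f$ satisfies $(A_1)$, $A=(a_0,\dots,a_M)\in C^\infty(\overline D)^{M+1}$, and the field (1.2) satisfies $a\ge k_0>0$ almost surely. In particular, $a_0=\mathbb E[a]\ge k_0$.

Put $S=\operatorname{span}\{a_0,\dots,a_M\}$. We call the model *rich* if the following conditions hold.

**$(A_2)$:** For every $p\in\overline D$, there is $b\in S$ with $b(p)=0$ and $b(x)\ge|x-p|^2$ on $\overline D$.

**$(A_3)$:** For every $p\in D$, the map $b\mapsto(b(p),\nabla b(p),\nabla^2b(p))$ takes $S$ onto $\mathbb R\times\mathbb R^d\times\mathbb R^{d\times d}_{\rm sym}$.

These conditions concern only the span $S$. The functions $b$ need not be realizations of the random field.

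**Theorem 3.1.** *Let $(D,f,A)$ and $(\tilde D,\tilde f,\tilde A)$ be rich models in $\mathbb R^d$, $d\ge2$, driven by the same vector $Y$. Assume that*

$$\int_Dfu\,dx=\int_{\tilde D}\tilde f\tilde u\,dx\qquad\text{almost surely}. \tag{3.1}$$

*Then there are a conformal diffeomorphism $\Phi:D\to\tilde D$, possibly orientation reversing, and a positive function $c\in C^\infty(D)$ such that*

$$\tilde a_t\circ\Phi=c\,a_t,\qquad t=0,\dots,M, \tag{3.2}$$

$$c\,f^2=|\det\Phi'|^{1+2/d}\,(\tilde f\circ\Phi)^2. \tag{3.3}$$

*Proof.* *Step 1: the spectral measures agree.* For $y\in\mathbb R^{M+1}$ with $y\cdot A>0$ on $\overline D$, let $R(y)$ be the output of the coefficient $y\cdot A$. Define $\tilde R$ similarly. Both functions are real analytic and homogeneous of degree $-1$. Their common domain is an open convex cone containing $e_0=(1,0,\dots,0)$.

By (3.1) and continuity, $R=\tilde R$ on $\{1\}\times\Gamma$. Homogeneity gives equality on an open set, and analyticity gives equality on the common domain.

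For arbitrary $y\in\mathbb R^{M+1}$, let $\nu_y$ and $\tilde\nu_y$ be the measures of Section 2 for $b=y\cdot A$ and $\tilde b=y\cdot\tilde A$. We have $R(y+\varepsilon e_0)=\tilde R(y+\varepsilon e_0)$ for all large $\varepsilon$. By (2.1), these compactly supported measures have the same moments. Hence

$$\nu_y=\tilde\nu_y\qquad\text{for every }y\in\mathbb R^{M+1}. \tag{3.4}$$

*Step 2: construction of $\Phi$.* Put $\Theta=A/a_0$ and $m(y)=\min_{\overline D}y\cdot\Theta$. By $(A_2)$, the map $\Theta$ is injective on $\overline D$, and every $\Theta(p)$ is an exposed point of the convex hull $K$ of $\Theta(\overline D)$. Thus $\Theta(\overline D)$ is exactly the set of extreme points of $K$. The same holds for the second model.

The function $m$ is Lipschitz. If it is differentiable at $y$, every minimizer $p$ of $y\cdot\Theta$ satisfies $\Theta(p)=\nabla m(y)$, so the minimizer is unique. Theorem 2.1 and (3.4) now give $m=\tilde m$ almost everywhere, and hence everywhere. Therefore $K=\tilde K$, and $\Theta$ and $\tilde\Theta$ have the same image.

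The map $\Phi=\tilde\Theta^{-1}\circ\Theta$ is a homeomorphism between the closures of the domains. By invariance of domain, it maps $D$ onto $\tilde D$. By $(A_3)$, both $\Theta$ and $\tilde\Theta$ are immersions in the interior, so $\Phi:D\to\tilde D$ is a smooth diffeomorphism. Identity (3.2) holds with $c=(\tilde a_0\circ\Phi)/a_0$.

*Step 3: an open set of pinches.* Fix $p\in D$, and put $\tilde p=\Phi(p)$ and $B=\Phi'(p)^{-1}$. Let $b^*$ be given by $(A_2)$. By $(A_3)$, there is a linear map $N\mapsto b_N\in S$ on symmetric matrices with

$$b_N(p)=0,\qquad\nabla b_N(p)=0,\qquad\nabla^2b_N(p)=N.$$

Since $|b_N(x)|\le C|N||x-p|^2$, the function $b^*+b_N$ pinches at $p$ for small $N$.

Thus there is a nonempty open set $U\subset\mathcal P$ such that each $H\in U$ is the Hessian of some $b=y\cdot A$ pinching at $p$. By (3.2), the function $\tilde b=y\cdot\tilde A$ pinches at $\tilde p$, with Hessian

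$$\tilde H=c(p)B^THB.$$

*Step 4: points in the source.* Apply (2.8) to the two equal measures in (3.4). Using $\tilde a_0(\tilde p)=c(p)a_0(p)$, we obtain

$$c(p)f(p)^2|\det B|\operatorname{tr}(BB^TH)=\tilde f(\tilde p)^2\operatorname{tr}H,\qquad H\in U.$$

Both sides are linear in $H$, and $U$ is open. Hence

$$c(p)f(p)^2|\det B|\,BB^T=\tilde f(\tilde p)^2I.$$

It follows that $f(p)>0$ if and only if $\tilde f(\tilde p)>0$. In that case $BB^T=|\det B|^{2/d}I$. This proves (3.3) throughout $D$. It also proves that $\Phi$ is conformal on $\{f>0\}$, and, by continuity, at every point of $D\cap\operatorname{supp}f$.

*Step 5: points outside the source.* Let $p\notin\operatorname{supp}f$. By Step 4, $\tilde p\notin\operatorname{supp}\tilde f$. Consider the sets

$$\{H\in U:2\gamma_j(H)=n\},\qquad\{H\in U:2\gamma_j(B^THB)=n\},\qquad j\ge1,\ n\in\mathbb Z.$$

They are closed in $U$, and nowhere dense by Lemma 2.2(a). If $H\in U$ lies in none of them, Theorem 2.2(b) applies to both models. Since $\sigma(h)$ depends only on the measure in (3.4), $H$ then belongs to one of the relatively closed sets

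$$\{H\in U:\gamma_j(H)-\gamma_k(B^THB)=n\},\qquad j,k\ge1,\ n\in\mathbb Z.$$

By Baire's theorem, one of these last sets has an interior point. Lemma 2.2(b) shows that $B$ is a multiple of an orthogonal matrix. Hence $\Phi$ is conformal at $p$. □

### 3.2. Removing the ambiguity

From now on the two models have the same domain and the same source. We call $f$ a *radial well* if $\{f>0\}$ is a ball with closure in $D$ and $f$ is radial about its center. A radial well is a localized source.

**Corollary 3.1.** *Let $f\equiv1$, or let $f$ be a radial well. Let $(D,f,A)$ and $(D,f,\tilde A)$ be rich models whose means $a_0$ and $\tilde a_0$ are constants, not assumed equal. Then (3.1) holds if and only if there is a Euclidean isometry $\Phi$ with*

$$\Phi(D)=D,\qquad f\circ\Phi=f,\qquad\tilde A\circ\Phi=A.$$

*In particular, (3.1) implies $\tilde A=A$ if the pair $(D,f)$ has no nontrivial symmetry.*

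*Proof.* Sufficiency is a change of variables. Conversely, (3.2) with $t=0$ shows that $c$ is constant. Raise (3.3) to the power $d/(d+2)$ and integrate over $D$. This gives $c=1$, and shows that $\Phi$ preserves the measure $d\mu=f^{2d/(d+2)}dx$.

If $f\equiv1$, then $\Phi'$ is orthogonal everywhere, so $\Phi$ is an isometry.

If $f$ is a radial well, then $\Phi$ is a conformal automorphism of the ball $\{f>0\}$. By Liouville's theorem for $d\ge3$, and by the Schwarz lemma for $d=2$, it preserves the hyperbolic distance $\rho$ of that ball. The function $z\mapsto\int\rho(z,x)^2d\mu(x)$ is finite, coercive, and strictly convex along geodesics. Its unique minimizer is the center, by symmetry. Hence $\Phi$ fixes the center and acts on the ball as an orthogonal map about it. Conformal maps are real analytic, so the same formula holds throughout $D$. □

The next result makes no assumption on the mean.

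**Corollary 3.2.** *(a) Let $(D,f,A)$ and $(D,f,\tilde A)$ be rich models satisfying (3.1). Suppose that the identity is the only conformal automorphism of $D$ preserving $\{f>0\}$. Then $\tilde a/\tilde a_0=a/a_0$ on $D$, and $\tilde a_0=a_0$ on $\operatorname{supp}f$. If the two means are real analytic in $D$, then $\tilde A=A$.*

*(b) Every $D$ carries a polynomial distributed source $f$ such that any two rich models $(D,f,A)$ and $(D,f,\tilde A)$ satisfying (3.1) have $\tilde A=A$.*

*Proof.* (a) By (3.3), $\Phi$ preserves $\{f>0\}$. So $\Phi$ is the identity, and $c=1$ on $\{f>0\}$. Now use (3.2).

(b) Take $f=\prod_j|x-p_j|^{2j}$ with finitely many distinct points $p_j\in D$. By (3.3), $\Phi$ preserves the order of vanishing of $f$, so it fixes every $p_j$.

For $d\ge3$, choose $d+2$ points lying on no common sphere or hyperplane. By Liouville's theorem, $\Phi$ is a Möbius map. After conjugation by an inversion centered at one of the points, it becomes a similarity fixing $d+1$ affinely independent points. It is therefore the identity.

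For $d=2$, the map $\Phi$ is an isometry of the Poincaré metric of $D$. Choose $p_2,p_3$ close to $p_1$ so that the unique minimizing geodesics from $p_1$ to them have independent initial directions. Then $\Phi'(p_1)=I$, and again $\Phi$ is the identity.

In both cases, (3.3) gives $c=1$. □

**Remark 3.1.** Observation of $Y$ can be replaced by finitely many point samples of the coefficient. Allow the two rich models to have different vectors $Y$ and $\tilde Y$, of possibly different lengths, each satisfying our assumptions. Fix points $x_1,\dots,x_N\in D$, and assume that the matrices $F=(a_t(x_i))_{i,\,t\ge1}$ and $\tilde F=(\tilde a_t(x_i))_{i,\,t\ge1}$ have full column rank. Suppose that

$$\big(a(\omega,x_1),\dots,a(\omega,x_N),\mathscr R(\omega)\big)$$

has the same law in both models. Centering shows that $FY$ and $\tilde F\tilde Y$ have the same law. Thus $F$ and $\tilde F$ have the same range, and $\tilde F=FG$ with $G$ invertible. Replace $\tilde Y$ by $G\tilde Y$ and transform the modes accordingly, which preserves their span. Then $(Y,R(1,Y))$ and $(\tilde Y,\tilde R(1,\tilde Y))$ have the same law, so $R=\tilde R$ on $\{1\}\times\Gamma$. Theorem 3.1 now shows that $\tilde a\circ\Phi$ and $ca$ have the same law. For the source in Corollary 3.2(b), one probability measure on $\mathbb R^{N+1}$ therefore determines the law of the whole field.

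### 3.3. Estimation from noisy samples

Fix $D$ and $f$. Let $\mathbb K$ be a set of rich mode vectors with a common lower bound $k_0$, compact in $C(\overline D)^{M+1}$. Write $R_A$ for the output function of $A$. For some $A^\dagger\in\mathbb K$, we observe independent copies $Y^i$ of $Y$ and the numbers

$$z_i=R_{A^\dagger}(1,Y^i)+\xi_i.$$

The errors $\xi_i$ are i.i.d., centered, square integrable, and independent of the $Y^i$. Let $A_n$ minimize

$$J_n(A)=\frac1n\sum_{i=1}^n\big(R_A(1,Y^i)-z_i\big)^2$$

over $\mathbb K$. Identifiability allows us to apply the classical consistency argument for least squares [17].

**Corollary 3.3.** *For the source in Corollary 3.2(b), $A_n\to A^\dagger$ uniformly on $\overline D$, almost surely. If $f$ is as in Corollary 3.1 and all members of $\mathbb K$ have constant mean, then almost surely every limit point of $(A_n)$ is $A^\dagger$ composed with a symmetry of $(D,f)$.*

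*Proof.* The energy estimate gives $|R_A-R_{A'}|\le C\|A-A'\|_\infty$ on $\{1\}\times\Gamma$. Hence the functions $J_n$ are almost surely equi-Lipschitz on $\mathbb K$. The strong law of large numbers on a countable dense subset gives almost sure uniform convergence to

$$\mathbb E\big[(R_A(1,Y)-R_{A^\dagger}(1,Y))^2\big]+\mathbb E[\xi_1^2].$$

Every limit point of $(A_n)$ minimizes this function, and so has the same output as $A^\dagger$. Apply Corollaries 3.1 and 3.2 and the compactness of $\mathbb K$. □

## 4. Examples

We first give a sufficient condition for richness. It is stable under small $C^2$ perturbations of the modes, so the class of rich models is infinite dimensional even for fixed $M\ge d(d+3)/2$.

**Proposition 4.1.** *There is $\delta=\delta(D)>0$ such that $(A_2)$ and $(A_3)$ hold whenever every monomial of degree at most two has $C^2(\overline D)$-distance less than $\delta$ from $S$.*

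*Proof.* There is a linear map $\Lambda$ from the polynomials of degree at most two into $S$ with $\|\Lambda P-P\|_{C^2}\le C\delta\|P\|_{C^2}$. On these polynomials, taking the 2-jet at $p$ is an isomorphism, with an inverse bounded uniformly for $p\in\overline D$. For small $\delta$, the same holds for the map sending $P$ to the 2-jet of $\Lambda P$. This proves $(A_3)$.

Choose $b=\Lambda P$ with the same 2-jet at $p$ as $2|x-p|^2$. The difference between these functions has $C^2$-norm at most $C\delta$. After extension to $\mathbb R^d$, Taylor's formula bounds it by $C\delta|x-p|^2$. For small $\delta$, this proves $(A_2)$. □

**Example 4.1.** Let $k(x)=\int e^{ix\cdot\xi}d\mu(\xi)$, where $\mu$ is a finite symmetric positive measure that has moments of all orders and whose support has nonempty interior. The Gaussian covariance with any correlation length is of this form. Let $e_1,e_2,\dots$ be the eigenfunctions with positive eigenvalues of the covariance operator

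$$\mathcal C\varphi=\int_Dk(\cdot-x')\varphi(x')\,dx'.$$

Their span is dense in $C^2(\overline D)$. Indeed, a continuous functional $\tau$ annihilating them defines a compactly supported distribution. Since $\mathcal C:L^2(D)\to C^2(\overline D)$ is bounded, $\tau$ annihilates the range of $\mathcal C$. Thus $k*\tau=0$ on $\overline D$, and

$$0=\tau(k*\tau)=\int|\hat\tau|^2d\mu.$$

The entire function $\hat\tau$ vanishes on an open subset of $\mathbb R^d$, so $\tau=0$.

By Proposition 4.1, there is $M_0$ such that every model whose modes $a_1,\dots,a_M$ are nonzero multiples of $e_1,\dots,e_M$, with $M\ge M_0$, is rich. This includes the truncated Karhunen–Loève expansions with independent uniform variables and any smooth mean that keeps the field uniformly positive.

**Example 4.2.** Without richness, Theorem 3.1 fails for every $M\ge1$. Let $D$ be the unit ball, let $f\equiv1$, and let all modes be radial. Then $a\,\partial_ru=-r/d$, so

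$$\mathscr R(\omega)=\frac{|\mathbb S|}{d^2}\int_0^1\frac{r^{d+1}}{a(\omega,r)}\,dr.$$

Let $\varrho$ be any diffeomorphism of $[0,1]$ that equals the identity near the endpoints. The radial modes defined by

$$\tilde a_t(\varrho(r))=(\varrho(r)/r)^{d+1}\varrho'(r)\,a_t(r)$$

have the same output. If $a_1/a_0$ is strictly monotone in $r$, any map satisfying (3.2) has $|\Phi(x)|=\varrho(|x|)$. A conformal automorphism of the ball fixing the origin is orthogonal. So $\Phi$ cannot be conformal unless $\varrho$ is the identity.

## 5. Concluding Remarks

The variation of the coefficient between specimens is itself a source of information. For a rich affine field, the output of one fixed experiment continues analytically to coefficients that vanish at any chosen point of the domain. The edges of the associated spectral measures determine the normalized modes up to a change of variables. The behavior of the measures near those edges forces that change of variables to be conformal.

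Both competing models are assumed to be rich. For a localized source, we have not proved that a general smooth mean is determined outside the support of the source. We have also proved no stability estimate or convergence rate, and the use of analytic continuation suggests severe ill-posedness. Finally, $J_n$ need not be convex, so the convergence theory in [1] does not apply to its minimization. A provably convergent stochastic gradient method for these scalar data remains to be found.
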